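# Microcanonical Gradient Descent Maximizes Entropy after a Change of Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

Microcanonical gradient descent is an inexpensive substitute for sampling from maximum entropy models. We determine how much entropy it can deliver for long stationary time series. The regular and mean-field algorithms have the same limit. For energies made of autocovariances and Lipschitz statistics, this limit misses the maximum by an amount proportional to the length whenever the autocovariance constraints are active. Our main result is that the deficit can be made arbitrarily small without injecting noise. Suppose that the energy includes the mean, the second moment, the lag-one autocovariance and one non-quadratic marginal statistic. Then, for every feasible target, there is a smooth change of coordinates on the energy space after which the descent attains the maximum entropy rate to any given accuracy. The microcanonical set is unchanged, and the number of steps does not depend on the length. The proof shows that four fixed gradient fields steer white noise close to any time-reversible stationary process of finite entropy rate, both in law and in entropy. It is an existence proof and gives no effective bound in terms of the accuracy.

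## 1 Introduction

A generative model built from a few statistics should reproduce those statistics and assume nothing else. Let $\Phi:\mathbb R^d\to\mathbb R^K$ be an energy and let $p_\beta=\mathcal Z_d^{-1}e^{-d\beta\cdot\Phi}$ be the macrocanonical model. The reverse Kullback–Leibler (KL) divergence of a sampler $q$ is

$$\mathcal D_{\rm KL}(q\,\|\,p_\beta)=-H(q)+d\,\beta\cdot\mathbb E_q\Phi+\log\mathcal Z_d. \tag{1}$$

Once the energy is matched, missing entropy is the only source of error.

The microcanonical gradient descent model (MGDM) of Bruna and Mallat [2] matches a target energy $\alpha$ by minimizing $\frac12|\Phi(x)-\alpha|^2$, starting from white noise. It is deterministic and has a computable likelihood, but it does not maximize entropy in general. Häggbom, Karlsmark and Andén [1] documented a collapse of its entropy and proposed a mean-field version (MF–MGDM), which constrains only the average energy of $N$ samples. They name better update steps as a direction for further work. This raises the question of whether a noiseless descent on the energy can reach the maximum entropy at all.

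We answer this question for stationary time series of length $d\to\infty$. The answer depends on the coordinates in which the energy is written. Let $\Psi$ be a diffeomorphism of $\mathbb R^K$ that equals the identity near $\alpha$. The energies $\Phi$ and $\Psi\circ\Phi$ then have the same microcanonical sets of small width, but they define different descents. Write $h_\Psi(\alpha)$ for the entropy rate of the output and $s(\alpha)$ for the maximum entropy rate. We prove three results.

1. The rate $h_\Psi(\alpha)$ does not depend on the batch size $N$ (Theorem 3.1).
2. For energies made of autocovariances and Lipschitz statistics, $h_\Psi(\alpha)<s(\alpha)$ for every $\Psi$, unless the autocovariance constraints are inactive (Theorem 3.2).
3. If the energy contains four elementary statistics, then for every feasible target (Theorem 4.1)

$$\sup_\Psi h_\Psi(\alpha)=s(\alpha). \tag{2}$$

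The last result needs no convexity, weak coupling or closeness to white noise. More generally, varying $\Psi$ approximates every stationary process with energy $\alpha$ and finite entropy rate, subject only to time-reversal symmetry.

Section 2 discusses earlier work. Section 3 describes the limit of the descent and its entropy deficit, and Section 4 states the main theorem. Sections 5 and 6 give limitations and conclusions. All proofs are in the appendices.

## 2 Related work

Bruna and Mallat [2] prove convergence of the MGDM under a strict saddle condition, give a lower bound on its entropy, and show that it preserves certain symmetries of the energy. The bound is refined in [1], where one of its terms is divided by $N$. Neither bound compares the output with the maximum entropy. Theorem 4.1 can be read as a converse to the symmetry theorem of [2].

Methods with maximum entropy guarantees use noise. De Bortoli et al. [3] sample the macrocanonical model with Langevin dynamics. The closest work is the moment guided diffusion of Lempereur et al. [4], which drives the moments along an interpolation path while adding Brownian motion. They prove convergence to maximum entropy at large volatility, for a regularized dynamics in fixed dimension, and note that zero volatility does not suffice in general. Our equation (11) is their equation at zero volatility. We show that it does suffice, to any accuracy per time step, if the path of the moments is chosen suitably.

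Our proof uses the method of geometric control theory in which the set of available vector fields is enlarged step by step. Agrachev and Sarychev [5] apply it to approximate diffeomorphisms with finitely many controls. Li, Lin and Shen [6, 7] approximate equivariant maps in $L^p$ by convolutional flows. These results concern a fixed dimension and do not control Jacobians. We need a single control for all lengths, and we need the entropy to converge.

We also borrow the markers of Keane and Smorodinsky [8], Moser's transport of volume forms [10], and an argument of Shanks and Pursell [11] on ideals of vector fields. Addressing individual sites through global operations is an idea familiar from Lloyd's model of quantum computation [9].

## 3 Entropy deficit of the descent

### 3.1 The model

Let $\tau$ be the shift on $\mathbb R^{\mathbb Z}$. A function is *local* if it depends on finitely many coordinates, called its window. We identify a local function $f$ with the vector field whose components are $f_i(x)=f(\tau^ix)$. Signals in $\mathbb R^d$ are extended periodically. For a local potential $U=(U_1,\dots,U_K)$, set

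$$\Phi(x)=\frac1d\sum_{i=1}^dU(\tau^ix),\qquad g_k=\sum_{i\in\mathbb Z}\partial_0(U_k\circ\tau^i),$$

so that $d\,\nabla\Phi_k=g_k$ as vector fields. Throughout, we assume the following.

- **(A1)** $U$ is smooth, its derivatives of order two and higher are bounded, and $U_1(x)=x_0^2$.
- **(A2)** For each $\theta\neq0$, the function $\theta\cdot g$ is nonzero Lebesgue-almost everywhere.

For analytic potentials, (A2) says only that the $g_k$ are linearly independent.

All processes are stationary with finite variance, and $Z$ denotes standard Gaussian white noise. We write

$$m(X)=\mathbb E\,U(X),\qquad h(X)=\lim_n\tfrac1nH(X_1,\dots,X_n),\qquad s(\alpha)=\sup\{h(X):m(X)=\alpha\}.$$

By subadditivity, the limit defining $h$ is also an infimum. The target $\alpha$ is *feasible* if $s(\alpha)>-\infty$.

A *chart* is a smooth diffeomorphism $\Psi$ of $\mathbb R^K$ that equals the identity near $\alpha$ and outside a compact set. Its loss is

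$$F(m)=\varrho\big(|\Psi(m)-\alpha|\big).$$

Here $\varrho$ is a fixed smooth function with $\varrho(r)=r^2/2$ on an interval $[0,r_0]$, with $\varrho'>0$ on $(0,\infty)$, and with $\varrho'$ constant for large $r$. The radius $r_0$ can be as large as desired. This clipping makes each step globally invertible.

Start from $N$ independent white noises in $\mathbb R^d$, let $\overline\Phi$ be their average energy, and iterate

$$x^{(n)}\leftarrow x^{(n)}-\gamma\,\nabla F(\overline\Phi)\cdot g(x^{(n)}),\qquad n=1,\dots,N. \tag{3}$$

Let $q_T$ be the joint law after $T$ steps. Up to clipping, the case $N=1$ is the MGDM for the energy $\Psi\circ\Phi$, and the case $\Psi=\mathrm{id}$ is the MF–MGDM of [1] with step size $\gamma d$. The limiting dynamics on $\mathbb Z$ is

$$\dot X^t=-\nabla F(m(X^t))\cdot g(X^t),\qquad X^0=Z. \tag{4}$$

**Theorem 3.1.** *Fix a feasible target and a chart.*

*(a) For every $t>0$, with $T=\lfloor t/\gamma\rfloor$,*

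$$\lim_{\gamma\to0}\limsup_{d\to\infty}\sup_{N\ge1}\left(\Big|\frac{H(q_T)}{Nd}-h(X^t)\Big|+\mathbb E_{q_T}\big|\Phi(x^{(1)})-m(X^t)\big|\right)=0.$$

*(b) The limit $h_\Psi(\alpha)=\lim_{t\to\infty}h(X^t)$ exists in $[-\infty,s(\alpha)]$. If it is finite, then $X^t$ converges exponentially fast in mean square to a process $X^\infty$ with $m(X^\infty)=\alpha$ and $h(X^\infty)=h_\Psi(\alpha)$.*

The improvement due to the mean-field coupling is therefore of order $o(d)$ per sample when the descent time is fixed.

### 3.2 An illustrative example

Take the AR(1) example of [1], with $U=(x_0^2,x_0x_1)$, $\alpha=(1,\varphi)$ and $0<|\varphi|<1$. The AR(1) process maximizes the entropy [15], so $s(\alpha)=\frac12\log(2\pi e(1-\varphi^2))$.

The two gradient fields are commuting convolutions. Hence $X^t=\exp(a_t+b_t(\tau+\tau^{-1}))Z$ for some scalars $a_t,b_t$, whatever the chart. If $h_\Psi(\alpha)$ is finite, the constraints force $X^\infty$ to have spectral density

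$$e^{\kappa\cos\omega}/I_0(\kappa),\qquad I_1(\kappa)/I_0(\kappa)=\varphi,$$

where $I_0,I_1$ are modified Bessel functions. This is Bloomfield's exponential model [13]. The same mechanism appears in matrix factorization with commuting measurements [14]. Kolmogorov's entropy formula gives

$$s(\alpha)-h_\Psi(\alpha)\ge\tfrac12\log\big((1-\varphi^2)I_0(\kappa)\big). \tag{5}$$

For small $\varphi$ the right side is about $\varphi^4/8$, which is negligible at the value $\varphi=0.1$ used in [1]. At $\varphi=0.9$ it is about $0.96$ nats per time step, and it diverges as $|\varphi|\to1$.

### 3.3 KL divergence

A strict deficit persists when nonlinear statistics are added, such as smoothed wavelet $\ell^1$ norms or scattering means.

**Theorem 3.2.** *Suppose that every component of $U$ is either a product $x_0x_j$ or a Lipschitz function. Let $\alpha$ be feasible, and suppose that dropping the constraints on the products with $j\ne0$ strictly increases the maximum entropy rate. Then $h_\Psi(\alpha)<s(\alpha)$ for every chart, including the identity.*

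The deficit is exactly the reverse KL divergence per time step.

**Proposition 3.3.** *Suppose that $\beta\cdot\Phi(x)\ge c|x|^2/d-C$ for all $d$ and $x$, with $c>0$. Let $\alpha$ maximize $s(\alpha)-\beta\cdot\alpha$, and let $h_\Psi(\alpha)$ be finite. Take the limits $d\to\infty$, then $\gamma\to0$ with $T=\lfloor t/\gamma\rfloor$, then $t\to\infty$. Uniformly in $N$,*

$$(Nd)^{-1}\mathcal D_{\rm KL}(q_T\,\|\,p_\beta^{\otimes N})\to s(\alpha)-h_\Psi(\alpha).$$

## 4 Descent in new coordinates

### 4.1 Theoretical entropy guarantee

Call $U$ *rich* if the span of $g_1,\dots,g_K$ contains

$$1,\qquad x_0,\qquad x_1+x_{-1},\qquad u'(x_0)$$

for some function $u$ that is not a polynomial of degree at most two. This holds if the components of $U$ include $x_0$, $x_0^2$, $x_0x_1$ and $u(x_0)$, for instance with $u=\log\cosh$. The other components are arbitrary, subject to (A1) and (A2).

Write $\check x_i=x_{-i}$ for time reversal. Call $U$ *reversible* if $g(\check x)=g(x)$ for all $x$.

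**Theorem 4.1.** *Let $U$ be rich and let $\alpha$ be feasible.*

*(a) We have $\sup_\Psi h_\Psi(\alpha)=s(\alpha)$. In particular, for every $\varepsilon>0$ there are a chart $\Psi$, a step size $\gamma$ and integers $T,d_0$ such that, for all $d\ge d_0$ and $N\ge1$,*

$$\mathbb E_{q_T}|\Phi(x^{(1)})-\alpha|\le\varepsilon,\qquad H(q_T)\ge Nd\,(s(\alpha)-\varepsilon).$$

*(b) Suppose that $\alpha\neq m(Z)$. Let $X^*$ be any process with $m(X^*)=\alpha$ and $h(X^*)>-\infty$. If $U$ is reversible, assume that the law of $X^*$ is invariant under time reversal. Then there is a sequence of charts along which $h_\Psi(\alpha)\to h(X^*)$ and the finite-dimensional distributions of $X^\infty$ converge to those of $X^*$.*

The symmetry assumption in (b) is necessary, because (4) commutes with time reversal when $U$ is reversible. Theorem 3.2 shows that the supremum in (a) need not be attained. By (5), the non-quadratic statistic cannot be omitted.

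Richness is easy to arrange. Any analytic potential satisfying our assumptions becomes rich after adding at most three statistics. Giving these statistics their values under a near-maximizer changes the maximum entropy by an arbitrarily small amount.

### 4.2 An illustrative example – revisited

Add $x_0$ and $\log\cosh x_0$ to the AR(1) energy, with their AR(1) expectations as targets. The new constraints are redundant, since the AR(1) process still maximizes the entropy. Their gradients, however, change what the descent can do. With the original energy, every chart loses at least the amount (5). With the enlarged energy, Theorem 4.1 and Proposition 3.3 make the KL divergence per time step arbitrarily small, for every $|\varphi|<1$.

### 4.3 Outline of the proof

Consider the control system

$$\dot X=\theta_t\cdot g(X),\qquad X^0=Z, \tag{6}$$

where $\theta_t\in\mathbb R^K$ is free. The control acts identically at all sites, but sites can be told apart by their values. Rare large values of the noise serve as markers, which cut the series into runs. Appendix C shows that (6) can imitate any compactly supported flow on these runs, including its effect on the entropy. This lets us transport the contents of long runs to marginals of $X^*$.

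The moments of the controlled process trace a curve in $\mathbb R^K$, and a small perturbation makes this curve injective. Appendix D constructs a chart whose negative loss gradient along the curve is a positive multiple of $\theta_t$. Gradient descent in that chart then executes the control.

## 5 Limitations

The chart depends on the target and on $\varepsilon$. We give no efficient way to find it, no bound on $T$ in terms of $\varepsilon$, and no experiments. The errors are measured per time step, so the total KL divergence need not be small. The length tends to infinity before the descent time does, and the collapse seen in [1] for long descents at fixed length is a different regime. Potentials must be smooth, of finite range and of at most quadratic growth. Finally, the decomposition into runs is one-dimensional, and we do not prove the analogue for images.

## 6 Conclusions

For long series, the law produced by microcanonical gradient descent is determined by the path its moments follow, and the batch size does not affect the entropy rate. For a rich energy, suitable paths approach the maximum entropy, and they can be realized as gradient descents in other coordinates. Noise is thus unnecessary for approximate entropy maximization. Since the entropy gained along a path is an explicit integral, given by (8) below, optimizing it over a parametric family of charts is a natural next step.

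## A Appendix – Proof of Theorem 3.1

Let $\mathcal V$ be the space of smooth local functions whose derivatives of order one and higher are bounded. It contains the $g_k$. Let $\mathcal B_p$ be the Banach space of processes $X_i=\xi(\tau^iZ)$ with finite norm $\|X\|_p=(\mathbb E|X_0|^p)^{1/p}$. Each $f\in\mathcal V$ is a Lipschitz vector field on $\mathcal B_p$, and we denote its flow by $e^{tf}$.

Put $\Gamma(X)=\mathbb E[g(X)g(X)^\top]$. Both $m$ and $\Gamma$ are locally Lipschitz on $\mathcal B_2$. Since $\nabla F$ is bounded and Lipschitz, (4) has a unique global solution. Along (6), stationarity gives

$$\tfrac{d}{dt}m(X^t)=\Gamma(X^t)\theta_t. \tag{7}$$

**Lemma A.1.**

*(a) The entropy rate is upper semicontinuous under weak convergence of finite-dimensional distributions together with second moments.*

*(b) Let $\dot X^t=f_t(X^t)$ with $h(X^0)>-\infty$. Assume that the $f_t\in\mathcal V$ have a common window and are piecewise continuous in $t$ for the norm $|f(0)|+\|\nabla f\|_\infty+\|\nabla^2f\|_\infty$. Then*

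$$h(X^t)=h(X^0)+\int_0^t\mathbb E\,\partial_0f_\sigma(X^\sigma)\,d\sigma. \tag{8}$$

*(c) For each $M$ there is $c>0$ such that $\Gamma(X)\succeq cI$ whenever $\mathbb EX_0^2\le M$ and $h(X)\ge-M$.*

*(d) Let $\phi$ be local with at most quadratic growth. If $\sum_{i=1}^d\phi(\tau^ix)=0$ for all large $d$ and all $d$-periodic $x$, then $\mathbb E\phi(X)=0$ for every process $X$.*

*Proof.* (a) Each $H(X_1,\dots,X_n)$ is a second-moment term minus the relative entropy with respect to the Gaussian. Relative entropy is lower semicontinuous, and $h$ is an infimum over $n$.

(b) Let $Y=X+\eta f(X)$, where $f$ has window $[-r,r]$ and $\eta$ is small. Let $X_\partial$ consist of the $r$ values on each side of $[1,n]$. Given $X_\partial$, the map $X_{[1,n]}\mapsto Y_{[1,n]}$ is a diffeomorphism with Jacobian $I+\eta A$, where $\|A\|\le C$. Therefore

$$H(Y_{[1,n]})\ge H(Y_{[1,n]}\mid X_\partial)\ge(n+2r)h(X)-H(X_\partial)+n\eta\,\mathbb E\partial_0f(X)-Cn\eta^2.$$

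Divide by $n$ and let $n\to\infty$. Iterating along an Euler scheme and using (a) gives "$\ge$" in (8). Running the flow backwards gives "$\le$".

(c) The law of $X$ on the window of $g$ has relative entropy at most $C(M)$ with respect to the Gaussian. Such laws form a weakly compact set of absolutely continuous measures. On the product of this set with the unit sphere, $\mathbb E(\theta\cdot g)^2$ is lower semicontinuous, and it is positive by (A2).

(d) Apply the hypothesis to the periodic extension of $(X_1,\dots,X_d)$. Only $O(1)$ terms differ from $\phi(\tau^iX)$, so $d\,\mathbb E\phi(X)=O(1)$. ∎

**Lemma A.2.** *Fix $F$ and $M$. Start the equation in (4) at $X\in\mathcal B_2$ with $h(X)\ge-M$, and put $\delta=|m(X)-\alpha|$. If $\delta$ is small enough, then $|\nabla F(m(X^t))|\le C\delta e^{-ct}$. Consequently $\|X^t-X\|_2+|h(X^t)-h(X)|\le C\delta$ for all $t$. The constants depend only on $U$, $F$ and $M$.*

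*Proof.* By (7), $\frac d{dt}F=-\nabla F^\top\Gamma\nabla F$. Thus the moments stay in a compact sublevel set of $F$. On this set, $\mathbb EX_0^2$ is bounded and the quantities $F$, $|\nabla F|^2$ and $|m-\alpha|^2$ are comparable. While $h\ge-M-1$, Lemma A.1(c) makes $F$ decay exponentially. By (8), the entropy changes by at most $C\int|\nabla F|\,dt\le C\delta$ during this time. For small $\delta$ it therefore never reaches $-M-1$. ∎

**Proof of Theorem 3.1(b).** Suppose that $h(X^{t_j})\ge-M$ for a sequence $t_j\to\infty$. By (8), $h\ge-M-C$ on each interval $[t_j,t_j+1]$. As in the last proof, $F$ decreases by a fixed factor on each of them. Hence $m(X^t)\to\alpha$, and Lemma A.2 applies from some $t_j$ onwards.

The control decays exponentially. After a time change, $X^\infty$ is thus the endpoint of (6) for a continuous control on $[0,1]$. Now (8) gives $h_\Psi(\alpha)=h(X^\infty)\le s(\alpha)$. If no such $M$ and $t_j$ exist, then $h(X^t)\to-\infty$. ∎

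**Proof of Theorem 3.1(a).** Write $\|\mathbf x\|^2=|\mathbf x|^2/(Nd)$ for a batch $\mathbf x$. The Jacobian of (3) is $I-\gamma(A+A')$, where

$$A=\sum_k\partial_kF(\overline\Phi)\,Dg_k,\qquad A'=\frac1{Nd}\sum_{k,l}\partial_{kl}F(\overline\Phi)\,g_kg_l^\top$$

and the $g_k$ are regarded as vector fields on $\mathbb R^{Nd}$. We have $\|A\|\le C$. We also have $\|A'\|\le C$, because $|\nabla^2F(m)|\le C/(1+|m|)$ and $\overline\Phi_1=\|\mathbf x\|^2$. For small $\gamma$, each step is therefore a diffeomorphism. Since $A'$ has rank at most $K$, the log-determinant divided by $Nd$ equals

$$-\gamma\,\nabla F(\overline\Phi)\cdot\overline{\partial_0g}+O(\gamma^2)+O(\gamma/d), \tag{9}$$

where the bar averages over sites and samples.

Fix $\gamma$. Let $Y^j$ be the Euler scheme for (4), and put $\theta_j=-\nabla F(m(Y^j))$. Let $\mathbf y^j$ be obtained from the same initial batch as $\mathbf x^j$ by steps with these deterministic controls. Each coordinate of $\mathbf y^j$ is a fixed local function of the noise. For large $d$, the averages of $U$ and $\partial_0g$ over each sample of $\mathbf y^j$ thus have the same means as under $Y^j$, and have variance $O(1/d)$. Moreover,

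$$\|\mathbf x^{j+1}-\mathbf y^{j+1}\|\le C\|\mathbf x^j-\mathbf y^j\|+C(1+\|\mathbf y^j\|)\,|\overline\Phi(\mathbf x^j)-m(Y^j)|.$$

All moments of $\|\mathbf x^j\|$ and $\|\mathbf y^j\|$ are bounded uniformly in $N$ and $d$, and $\overline\Phi$ is locally Lipschitz for this norm. By induction, $\mathbb E\|\mathbf x^j-\mathbf y^j\|^2\to0$ as $d\to\infty$, uniformly in $N$. Exchangeability of the samples gives $\mathbb E|\Phi(x^{(1)})-m(Y^T)|\to0$. Summing (9) gives

$$\frac{H(q_T)}{Nd}=h(Z)+\gamma\sum_{j<T}\theta_j\cdot\mathbb E\,\partial_0g(Y^j)+O(\gamma)+o_d(1).$$

As $\gamma\to0$, the Euler scheme converges in $\mathcal B_2$ and the sum tends to the integral in (8). ∎

## B Appendix – Proofs of Theorem 3.2 and Proposition 3.3

**Proof of Theorem 3.2.** Suppose that $h_\Psi(\alpha)=s(\alpha)$, and put $X=X^\infty$. Entropy is concave under mixtures, so $s$ is concave. By (7), (8) and Lemma A.1(c), there are feasible points $\alpha+t\Gamma(X)\theta+o(t)$ in every direction. Thus $\alpha$ is interior to the convex feasible set, and $s$ has a supergradient $\beta$ there. It follows that $X$ maximizes $h-\beta\cdot m$ among all processes.

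By Appendix A, $X=G(Z)$, where $G$ is the time-one map of (6) for a continuous control. The linearized equation is banded with bounded entries, so $|\partial_jG_i|\le Ce^{-|i-j|}$ everywhere.

Let $f$ be a smooth compactly supported function of finitely many coordinates, and put $Z^\eta=e^{\eta f}Z$. The flow of (6) is Lipschitz on $\mathcal B_1$. Hence (8) and Gaussian integration by parts give

$$\big|h(G(Z^\eta))-h(X)-\eta\,\mathbb E[Z_0f(Z)]\big|\le C|\eta|\,\mathbb E|f(Z)|+O(\eta^2),$$

with $C$ independent of $f$. By stationarity,

$$\beta\cdot m(G(Z^\eta))-\beta\cdot\alpha=\eta\,\mathbb E\big[f(Z)\,\big(DG(Z)^\top(\beta\cdot g)(X)\big)_0\big]+O(\eta^2).$$

Put $\xi=DG(Z)^\top(\beta\cdot g)(X)-Z$. Maximality, for both signs of $\eta$, yields $|\mathbb E[f(Z)\xi_0]|\le C\,\mathbb E|f(Z)|$. By density, $|\xi_0|\le C$ almost surely.

By hypothesis, each $g_k$ is a symmetric finite convolution plus a bounded field. So $(\beta\cdot g)(x)=Bx+O(1)$, and Duhamel's formula gives $G(z)=e^Az+O(1)$. Here $A$ and $B$ are symmetric finite convolutions, and the errors are uniform in the supremum norm. Therefore, almost surely,

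$$\|DG(Z)^\top Be^AZ-Z\|_\infty\le C.$$

For a finitely supported sequence $w$, the law of $Z+\lambda w$ is equivalent to that of $Z$, so the same bound holds for $Z+\lambda w$. Pair it with $w$ and divide by $\lambda$. In $L^1$ of the probability space, this gives

$$\langle DG(Z+\lambda w)w,\;Be^Aw\rangle=|w|^2+O(1/\lambda).$$

Average over $\lambda\in[R,2R]$. The left side becomes

$$R^{-1}\langle G(Z+2Rw)-G(Z+Rw),\;Be^Aw\rangle=\langle e^Aw,Be^Aw\rangle+O(1/R),$$

because $Be^Aw$ is summable. Hence $e^ABe^A=I$.

The symbols $a$ and $b$ of $A$ and $B$ are symmetric Laurent polynomials, and the identity $be^{2a}=1$ extends from the unit circle to $\mathbb C\setminus\{0\}$. So $b$ has no zeros there. It must be a monomial, and by symmetry it is constant. Thus $\beta$ vanishes on all products $x_0x_j$ with $j\ne0$. Every process $Y$ satisfying the remaining constraints then has

$$h(Y)\le s(\alpha)+\beta\cdot(m(Y)-\alpha)=s(\alpha).$$

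This contradicts the hypothesis. ∎

**Proof of Proposition 3.3.** By (1) and Theorem 3.1, it suffices to check the variational principle $d^{-1}\log\mathcal Z_d\to\sup_X(h(X)-\beta\cdot m(X))$.

Applying $\mathcal D_{\rm KL}\ge0$ to the law of $(X_1,\dots,X_d)$ gives the lower bound. For the upper bound, let $v$ be the second moment per site under $p_\beta$. Then

$$-C\le d^{-1}\log\mathcal Z_d\le\tfrac12\log(2\pi ev)-cv+C,$$

so $v$ is bounded. Concatenate independent samples of $p_\beta$ and apply a uniform random shift. The resulting process has $h\ge H(p_\beta)/d$ and $m=\mathbb E_{p_\beta}\Phi+O(1/d)$. This gives the upper bound. ∎

## C Appendix – Processes reachable from white noise

In this appendix $U$ is rich. Give the set $\{X\in\mathcal B_4:h(X)>-\infty\}$ the metric

$$\|X-Y\|_2+|h(X)-h(Y)|.$$

Let $\mathcal R$ be the set of endpoints of (6) for piecewise constant controls, and let $\overline{\mathcal R}$ be its closure in this metric space. Define

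$$\mathfrak g=\{f\in\mathcal V:\ e^{tf}\overline{\mathcal R}\subset\overline{\mathcal R}\text{ for all }t\in\mathbb R\}.$$

By (8), each $e^{tf}$ is continuous for the metric. So $\mathfrak g$ contains the span of the $g_k$.

### C.1 Rules for producing new fields

A *gate* is a bounded field $v\in\mathcal V$ such that $(e^{tv}x)_0$ is local, with a window independent of $t$. Considering sequences of one large period shows that $(e^{tv}x)_0-x_0$ has bounded derivatives of all orders in $(t,x)$, for bounded $t$.

Let $\psi$ be a composition of flows of gates and let $f\in\mathcal V$. Then $\psi^*f=(D\psi)^{-1}f\circ\psi$ is local, and it and its derivatives grow at most linearly. Its flow is $\psi^{-1}e^{tf}\psi$. We write $[v,f]=Df\,v-Dv\,f$.

**Lemma C.1.**

*(a) Let $f^1,\dots,f^k\in\mathfrak g$, and let each $\psi_j$ be a composition of flows of gates in $\mathfrak g$. If $f=\sum_j\psi_j^*f^j$ belongs to $\mathcal V$, then $f\in\mathfrak g$. In particular, $\mathfrak g$ is a vector space.*

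*(b) Let $f^n\in\mathfrak g$ and $f\in\mathcal V$ have a common window. If $|f^n-f|+|\partial_0(f^n-f)|\le\varepsilon_n(1+|x|)$ with $\varepsilon_n\to0$, then $f\in\mathfrak g$.*

*(c) If $v\in\mathfrak g$ is a gate and $f\in\mathfrak g$ is bounded, then $[v,f]\in\mathfrak g$.*

*(d) The flow of a family $f_t\in\mathfrak g$ as in Lemma A.1(b) preserves $\overline{\mathcal R}$.*

*Proof.* (a) We first check (8) for a field $\psi^*f$. By (8) and Liouville's formula, $h(\psi Y)=h(Y)+\mathbb E\,\chi(Y)$, where $\chi\in\mathcal V$ is bounded and $\sum_i\chi(\tau^ix)=\log\det D\psi(x)$ on periodic sequences of large period. Along the flow of $\psi^*f$, the derivative of the entropy is therefore the expectation of

$$(\partial_0f)\circ\psi-D\chi\,(\psi^*f).$$

On periodic sequences, the sum of the shifts of this function is $\operatorname{div}(\psi^*f)$, by the change of variables formula for the divergence. By Lemma A.1(d), its expectation equals that of $\partial_0(\psi^*f)$.

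Now start at $Y\in\overline{\mathcal R}$ and follow the fields $k\,\psi_j^*f^j$ cyclically, each for time $t/(kn)$. The resulting path $Y^{n,\sigma}$ stays in $\overline{\mathcal R}$. By linear growth, it is bounded and Lipschitz in $\sigma$ in $\mathcal B_4$, uniformly in $n$. The functions $\psi_j^*f^j$ and $\partial_0(\psi_j^*f^j)$ have gradients of linear growth, so their values along the path are Lipschitz in $\sigma$ in $\mathcal B_2$. Thus, uniformly for $t'\le t$,

$$Y^{n,t'}=Y+\int_0^{t'}f(Y^{n,\sigma})\,d\sigma+O(1/n),\qquad h(Y^{n,t'})=h(Y)+\int_0^{t'}\mathbb E\,\partial_0f(Y^{n,\sigma})\,d\sigma+O(1/n),$$

where the first error is in $\mathcal B_2$. Since $f$ is Lipschitz, Gronwall's inequality and (8) give $Y^{n,t}\to e^{tf}Y$ in our metric. For negative times, replace each $f^j$ by $-f^j$.

(b) The flows of $f^n$ satisfy the same two identities with errors $O(\varepsilon_n)$.

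(c) Apply (a) and (b) to $((e^{tv})^*f-f)/t$ as $t\to0$.

(d) Freeze $f_t$ on short time intervals, and use Gronwall's inequality and (8). ∎

### C.2 Fields on one and two sites

**Lemma C.2.** *For every $v\in C_c^\infty(\mathbb R)$, the gate $v(x_0)$ belongs to $\mathfrak g$.*

*Proof.* The flows of $1$ and $x_0$ generate the maps $x_i\mapsto ax_i+b$ with $a>0$. Conjugating by them shows that $u'(ax_0+b)\in\mathfrak g$. Since $u''$ is bounded and not constant, some difference $w=u'(\cdot+c)-u'$ is bounded and not constant. All the fields $w(ax_0+b)$ belong to $\mathfrak g$.

Consider the space of $C^1$ functions $v$ for which $(|v|+|v'|)/(1+|x|)$ vanishes at infinity, with the supremum of this ratio as norm. By Lemma C.1(b), it suffices to show that the closed span of the $w(a\,\cdot+b)$ contains $C_c^\infty$.

A continuous functional has the form $v\mapsto\int v\,d\mu_0+\int v'\,d\mu_1$, with finite measures $\mu_0,\mu_1$. Suppose that it annihilates the span. For any test function $\chi$, the integrable function $\lambda=\mu_0*\chi-\mu_1*\chi'$ then satisfies $\int\lambda(x)w(ax+b)\,dx=0$ for all $a>0$ and $b$.

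We use the following fact [12, Theorem 9.3]: if $\lambda\in L^1$, $w\in L^\infty$ and $\lambda*w=0$, then $\hat\lambda$ vanishes on the support of $\hat w$. In our case this support is symmetric and contains a nonzero point. Varying $a$ gives $\hat\lambda=0$. So the functional vanishes on $C_c^\infty$, and the Hahn–Banach theorem completes the proof. ∎

For $v,w\in C_c^\infty(\mathbb R)$ with disjoint supports, put

$$P(v,w)=v(x_0)\big(w(x_1)+w(x_{-1})\big).$$

This is a gate, because each $w(x_i)$ is constant along its flow.

**Lemma C.3.** *Every such $P(v,w)$ belongs to $\mathfrak g$.*

*Proof.* Let $A=x_1+x_{-1}\in\mathfrak g$. For a map $\psi$ acting separately on each site, $\psi^*A=(\psi(x_1)+\psi(x_{-1}))/\psi'(x_0)$. Take $\psi_1=e^{tv}$ and $\psi_2=e^{tw}$, and write $\psi_j=\mathrm{id}+k_j$ and $1/\psi_j'=1+b_j$. Since the supports are disjoint,

$$(\psi_1\psi_2)^*A-\psi_1^*A-\psi_2^*A+A=P(b_1,k_2)+P(b_2,k_1).$$

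This field lies in $\mathfrak g$ by Lemma C.1(a). Dividing by $-t^2$ and letting $t\to0$ gives

$$Q(v,w):=P(v',w)+P(w',v)\in\mathfrak g.$$

For a one-site field $k$, we have $[k,P(v,w)]=P(kv'-k'v,w)+P(v,kw')$. Choose $k(x)=x$ near $\operatorname{supp}v$ and $k=0$ near $\operatorname{supp}w$. Then

$$Q(xv',w)-[k,Q(v,w)]=2P(v',w).$$

Thus $P(v',w)\in\mathfrak g$ for all pairs with disjoint supports. Finally, choose $\tilde v$ equal to $x^2/2$ near $\operatorname{supp}v$ and supported away from $\operatorname{supp}w$. Then

$$[v,P(\tilde v',w)]+P((xv)',w)=2P(v,w).\qquad∎$$

### C.3 Fields on runs

Fix $J=(-R,R)$. A *run* is a maximal interval of sites whose values lie in $J$. The values at its two neighboring sites are its *end values*. Put

$$\mathcal U_n=\{(a,y,b):\ y\in J^n,\ \ a,b\notin\overline J,\ \ a<b\}.$$

For $W\in C_c^\infty(\mathcal U_n;\mathbb R^n)$, define a field $B^+(W)$ as follows. Whenever $n+2$ consecutive values, read from left to right, form a point $z\in\mathcal U_n$, the $n$ inner values move with velocity $W(z)$. All other sites are at rest. Define $B^-(W)$ in the same way, reading from right to left, and put $B=B^++B^-$.

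These fields are gates. Their flows fix all values outside $J$ and act on each run separately. Each run is read in at most one direction, namely from its smaller end value. We regard $W$ as a vector field on $\mathcal U_n$ with no components along $a$ and $b$.

**Lemma C.4.** *For every $n$ and $W$, we have $B(W)\in\mathfrak g$.*

*Proof.* **Distinct values.** Let $I_0,\dots,I_{n+1}$ be disjoint open intervals whose product lies in $\mathcal U_n$, and let $v_j\in C_c^\infty(I_j)$. For $p\le\ell\le q$ and $1\le\ell\le n$, put

$$M_{p,\ell,q}=\sum_{\pm}\prod_{j=p}^qv_j(x_{\pm(j-\ell)}).$$

This is a gate, since it moves only values in $I_\ell$ and its other factors stay constant.

We have $M_{0,1,1}=P(v_1,v_0)$. If $k\in C_c^\infty(I_\ell)$ satisfies $k'=1$ on $\operatorname{supp}v_\ell$, then

$$[M_{0,\ell,\ell},\,P(v_{\ell+1},k)]=M_{0,\ell+1,\ell+1}.$$

Indeed, the first field does not depend on the values moved by the second. Also, a neighbor with value in $I_{\ell+1}$ must lie on the opposite side from the neighbor with value in $I_{\ell-1}$. By induction $M_{0,\ell,\ell}\in\mathfrak g$, and reversing the labels gives $M_{\ell,\ell,n+1}\in\mathfrak g$.

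Bracket these two fields, using factors $w$ and $\tilde w$ in position $\ell$. The two chains must again lie on opposite sides. The result is $M_{0,\ell,n+1}$ with factor $w\tilde w'-w'\tilde w$ in position $\ell$. Such factors span $C_c^\infty(I_\ell)$, as one sees from $[1,xv]-[x,v]=2v$ after cutting off $1$ and $x$. Hence

$$M_{0,\ell,n+1}=B\big((v_0\otimes\dots\otimes v_{n+1})\,e_\ell\big)\in\mathfrak g,$$

where $e_\ell$ is the $\ell$-th coordinate vector. Sums of tensor products are $C^1$-dense in the test functions on a box. By Lemma C.1(b), $B(W)\in\mathfrak g$ for all $W$ supported near a given point with distinct entries.

**Repeated values.** Consider flows of gates $P(v,w)$ with $\operatorname{supp}v\subset J$. They commute with time reversal, fix the values outside $J$, and act on each run separately, given its end values. A composition $\psi$ of such flows therefore induces a diffeomorphism $\tilde\psi$ of $\mathcal U_n$, and $\psi^*B(W)=B(\tilde\psi^*W)$.

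Every $z=(z_0,\dots,z_{n+1})\in\mathcal U_n$ can be moved by such a map to a point with distinct entries. Suppose that each of $z_0,\dots,z_\ell$ occurs only once in $z$, where $\ell<n$. This holds for $\ell=0$. Take $w$ supported near $z_\ell$ and $v$ supported near $z_{\ell+1}$, with $w(z_\ell)v(z_{\ell+1})\ne0$. The flow of $P(v,w)$ moves only the entry $z_{\ell+1}$, and after a short time that entry also occurs only once. The last entry $z_{n+1}=b$ is automatically distinct from the others.

By Lemma C.1(a), $B(W)\in\mathfrak g$ for all $W$ supported near any given point. A partition of unity finishes the proof. ∎

### C.4 Breaking time-reversal symmetry

**Lemma C.5.** *If $U$ is not reversible, then $B^\pm(W)\in\mathfrak g$ for all $W$, provided that $R$ and $n$ are large enough.*

*Proof.* Let $g^+$ be one of the $g_k$, with window $[-r,r]$, that differs from $g^-(x)=g^+(\check x)$. The function $D=g^+-g^-$ vanishes at $0$, so it is not constant. Take $n\ge4r+1$ and $\ell=2r+1$. For large $R$ and any admissible end values $a<b$, there is a point $z=(a,y,b)\in\mathcal U_n$ such that $\partial_\ell D_i(z)\ne0$ for some $i$ with $|i-\ell|\le r$.

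In a run of length $n$, call the $\ell$-th site from the smaller end value the *pivot*. Pivots are more than $2r$ sites away from the end values.

Let $\psi=e^{tB(\chi e_\ell)}$, where $\chi=1$ near $z$ and $t\neq0$ is small. This map moves only pivots. The field $Y=\psi^*g^+-g^+$ moves only sites within distance $r$ of a pivot. Its components in a run depend only on values within distance $r$ of that run and its ends, so they do not depend on any other pivot. On a run read in direction $\pm$ and lying in a small neighborhood $O$ of $z$, the map $\psi$ is a translation. There $Y$ equals

$$Y^\pm=g^\pm(\cdot+te_\ell)-g^\pm,$$

which depends on the run alone. For small $t\ne0$, the field $E=Y^+-Y^-$ is nonzero at $z$.

Now let $\psi_1=e^{t_1B(\chi_1e_\ell)}$, with $\chi_1$ supported in $O$. By the properties just listed,

$$\psi_1^*Y-Y=B^+(W_+)+B^-(W_-),\qquad W_\pm=\tilde\psi_1^*Y^\pm-Y^\pm.$$

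This field belongs to $\mathcal V$ and is a linear combination of four pullbacks of $g^+$. So it lies in $\mathfrak g$ by Lemma C.1(a). Subtracting $B(W_-)$ gives $B^+(V)\in\mathfrak g$, where $V=\tilde\psi_1^*E-E$. Choose $\chi_1$ with $\chi_1(z)=0$ and $E\cdot\nabla\chi_1(z)\ne0$. Then $[\chi_1e_\ell,E](z)\ne0$, so $V(z)\ne0$ for small $t_1\neq0$.

By Lemmas C.1 and C.4, the space $\mathfrak a=\{V:B^+(V)\in\mathfrak g\}$ is stable under brackets with every $W$ and under pullback by the flow of every $W$. These flows act transitively on each fiber $\{a\}\times J^n\times\{b\}$. So at each point of $\mathcal U_n$, some $V\in\mathfrak a$ is nonzero.

Choose local coordinates on the fibers, depending smoothly on $(a,b)$, in which $V=\partial_1$. Bracketing $V$ with a cutoff of $\frac12y_1^2\partial_1$ gives $V_1\in\mathfrak a$ equal to $y_1\partial_1$ near the point. For every $W$ supported sufficiently near the point, with first component $W^1$,

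$$[V,y_1W]-[V_1,W]=W+W^1\partial_1\in\mathfrak a.$$

The map $W\mapsto W+W^1\partial_1$ is a bijection on such fields. By a partition of unity, $\mathfrak a$ contains every $W$. Finally, $B^-=B-B^+$. ∎

### C.5 Transport on long runs

**Proposition C.6.** *Let $h(X^*)>-\infty$. If $U$ is reversible, assume that the law of $X^*$ is invariant under time reversal. Then there are $X^j\in\mathcal R$ such that $h(X^j)\to h(X^*)$ and $\mathbb E\phi(X^j)\to\mathbb E\phi(X^*)$ for every continuous local $\phi$ of at most quadratic growth.*

*Proof.* It suffices to find such processes in $\overline{\mathcal R}$. By Lemma A.1(a), we need only a lower bound on their entropy rates.

**A map on blocks.** Fix an integer $L$. Truncating and mollifying the law of $(X^*_1,\dots,X^*_L)$ gives a smooth compactly supported density $\rho$ with $H(\rho)\ge Lh(X^*)-1$, as close to that law as we wish in the quadratic Wasserstein distance $\mathcal W_2$.

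Take $R$ so large that $\operatorname{supp}\rho\subset J^L$. Let $\nu$ be the standard Gaussian density conditioned on $J$. For $\kappa\in C_c^\infty(J^L)$ with $0\le\kappa<1$, put

$$\rho'=(1-\kappa)\nu^{\otimes L}+c\rho,\qquad c=\int\kappa\,\nu^{\otimes L}.$$

As $c\to1$, we have $\rho'\to\rho$ in $\mathcal W_2$. Since $(1-\kappa)\nu^{\otimes L}/(1-c)$ is bounded by $C/(1-c)$, concavity of entropy gives $\liminf H(\rho')\ge H(\rho)$.

The function $\nu^{\otimes L}-\rho'$ has integral zero and compact support in the open box $J^L$. It is therefore the divergence of a smooth compactly supported field $\xi$. Following Moser [10], put

$$w_t=\frac{\xi}{(1-t)\nu^{\otimes L}+t\rho'}.$$

The time-one map $S$ of $w_t$ sends $\nu^{\otimes L}$ to $\rho'$, and the mean of $\log\det DS$ under $\nu^{\otimes L}$ is $H(\rho')-LH(\nu)$.

**Applying the map inside runs.** Let $n_0$ be the threshold from Lemma C.5, or $n_0=1$ if $U$ is reversible. Divide each run of length $n\in[n_0,n_1]$ into $\lfloor n/L\rfloor$ consecutive blocks of length $L$ and a remainder. Apply the field $w_t$ to each block, multiplied by the cutoff

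$$\omega=\omega_0(a,b)\prod_{i=1}^n\omega_1(y_i).$$

Both factors are smooth with values in $[0,1]$, and they are chosen so that $\omega$ has compact support in $\mathcal U_n$. We take $\omega_1=1$ on a neighborhood of an interval $J_0$ such that $\operatorname{supp}\xi\subset J_0^L$. Then $\omega$ is constant along the flow, and its gradient does not contribute to the divergence.

If $U$ is reversible, read each run from its smaller end value. Otherwise, read every run from left to right, as Lemma C.5 allows. In both cases, Lemmas C.1(d), C.4 and C.5 show that the time-one image of $Z$ lies in $\overline{\mathcal R}$.

Let the cutoffs increase to one and let $n_1\to\infty$, with $R$ and $\rho'$ fixed. The displacement and the divergence at each site are bounded uniformly. By dominated convergence and (8), the processes converge in $\mathcal B_2$ to the one obtained by applying $S$ to all blocks. Their entropy rates converge to

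$$h(Z)+\frac{\pi_R}{L}\big(H(\rho')-LH(\nu)\big). \tag{10}$$

Here we used that the blocks of $Z$ are independent with law $\nu^{\otimes L}$, given the positions and values of the sites outside $J$. The number $\pi_R$ is the proportion of sites covered by blocks. With $\delta=\Pr(Z_0\notin J)$, it equals

$$\pi_R=\sum_{n\ge n_0}\delta^2(1-\delta)^nL\lfloor n/L\rfloor.$$

**Passing to the limit.** Let $R\to\infty$, choosing $c$ sufficiently close to one for each $R$. Then $\pi_R\to1$ and $H(\nu)\to h(Z)$, so (10) is at least $h(X^*)-1/L-o(1)$.

Uncovered sites keep their Gaussian values, so their contribution to second moments vanishes. The window of $\phi$ lies inside a single block except with probability $O(1/L)+o(1)$. Blocks have law $\rho'$, or its reversal in the case where $X^*$ is itself invariant under reversal. Each position in a block has bounded second moment, so windows that cross a block boundary contribute $O(1/L)+o(1)$ to $\mathbb E\phi$. Letting $\rho$ approach the marginal of $X^*$, and then $L\to\infty$, proves the proposition. ∎

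## D Appendix – Proof of Theorem 4.1

We first prove (b). In Steps 1 and 2, the final process changes by an arbitrarily small amount, both in $\mathcal B_2$ and in entropy rate.

**Step 1: an embedded path of moments.** A piecewise $C^1$ path $\mu_t$ in $\mathbb R^K$ has a *lift*, defined by

$$\dot X=\theta_t\cdot g(X),\qquad\theta_t=\Gamma(X^t)^{-1}\dot\mu_t. \tag{11}$$

By (7), $m(X^t)=\mu_t$ if this holds initially. Equation (11) is locally Lipschitz on the open subset of $\mathcal B_2$ where $\Gamma$ is invertible. By Gronwall's inequality, if a path has a lift, then so do all paths with the same starting point whose derivatives are close to $\dot\mu$ in $L^1$. The lifts are uniformly close and their controls are close in $L^1$. By (8), their entropy rates are also close.

Take $X\in\mathcal R$ from Proposition C.6, so that $m(X)$ is close to $\alpha$ and $h(X)$ is close to $h(X^*)$. Its trajectory is the lift of its own moment path, by Lemma A.1(c).

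Extend this path by the segment from $m(X)$ to $\alpha$. While the entropy stays above $h(X^*)-1$, Lemma A.1(c) bounds $\Gamma^{-1}$ along the segment by a constant that does not depend on the approximant $X$. The added control therefore has $L^1$ norm $O(|m(X)-\alpha|)$. By (8), the segment lifts completely once $m(X)$ is close enough to $\alpha$.

We now have a path from $m(Z)$ to $\alpha\ne m(Z)$. Richness implies $K\ge4$. By smoothing and general position, we can replace the path by a smooth embedded arc $\mu:[0,1]\to\mathbb R^K$ with the same endpoints and an $L^1$-close derivative.

The control of its lift is smooth. Indeed, $X^t$ has moments of all orders. If $\theta$ is $C^k$, then $\Gamma(X^t)$ is $C^{k+1}$, and so is $\theta$ by (11).

**Step 2: ending with the standard descent.** Choose $t_1<1$ close to $1$ with two properties. The function $|\mu_t-\alpha|$ has negative derivative on $[t_1,1)$, and $|\mu_t-\alpha|>|\mu_{t_1}-\alpha|$ for $t<t_1$. On a short interval $[t_1,t_2]$, use the control

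$$\theta_t=(1-\zeta_t)\,\Gamma(X^t)^{-1}\dot\mu_t+\zeta_t\,(\alpha-m(X^t)),$$

where $\zeta$ is a smooth step from $0$ to $1$. At time $t_1$, each of the two feedback laws strictly decreases $|m-\alpha|$. So does their convex combination on $[t_1,t_2]$, if this interval is short enough.

For $t\ge t_2$, take $\theta_t=\alpha-m(X^t)$. By Lemma A.2 for the identity chart, the trajectory converges. Its limit is close to the endpoint from Step 1 when $t_1$ is close to $1$.

We have obtained a smooth control whose moment curve $m_t=m(X^t)$, $t\ge0$, is injective, regular and converges to $\alpha$. It satisfies

$$\theta_t\cdot\dot m_t=\theta_t^\top\Gamma(X^t)\theta_t>0\quad\text{for all }t,\qquad\theta_t=\alpha-m_t\quad\text{for }t\ge t_2.$$

**Step 3: the chart.** We first make a loss decrease along the curve. Choose a smooth compactly supported vector field on $\mathbb R^K$ that vanishes near $\alpha$ and equals $\lambda(t)\dot m_t$ on the curve. Here $\lambda\ge0$ is positive on $[0,t_2+1]$ and zero for large $t$. For a sufficiently long time, its flow $\Psi_1$ satisfies $\Psi_1(m_t)=m_{\sigma(t)}$, with $\sigma'>0$ and $\sigma(0)>t_2$. The loss $F_1=\varrho(|\Psi_1-\alpha|)$ therefore satisfies

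$$\nabla F_1(m_t)\cdot\dot m_t<0\quad\text{for all }t,\qquad\nabla F_1(m_t)=-\theta_t\quad\text{for large }t.$$

Next we correct the direction of the gradient. Put

$$\nu_t=\frac{\theta_t}{\theta_t\cdot\dot m_t}-\frac{\nabla F_1(m_t)}{\nabla F_1(m_t)\cdot\dot m_t}.$$

Then $\nu_t\cdot\dot m_t=0$, and $\nu_t=0$ for large $t$. Using a tubular neighborhood of a compact part of the curve, choose a smooth function $\phi$, compactly supported away from $\alpha$, with $\phi(m_t)=0$ and $\nabla\phi(m_t)=\nu_t$. Choose also a smooth field $V$ with $V(m_t)=\dot m_t$ whenever $m_t\in\operatorname{supp}\phi$.

The field $\phi V$ vanishes on the curve. Its linearization there is $\dot m_t\nu_t^\top$, whose square is zero. Its time-one map $\Psi_2$ thus fixes the curve and has derivative $I+\dot m_t\nu_t^\top$ along it. The map $\Psi=\Psi_1\circ\Psi_2$ is a chart, and its loss $F=F_1\circ\Psi_2$ satisfies

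$$\nabla F(m_t)=\nabla F_1(m_t)+\big(\nabla F_1(m_t)\cdot\dot m_t\big)\nu_t=\frac{\nabla F_1(m_t)\cdot\dot m_t}{\theta_t\cdot\dot m_t}\,\theta_t.$$

The last factor in front of $\theta_t$ is smooth and negative, and it equals $-1$ for large $t$. By uniqueness, the solution of (4) for this chart is a time change of the trajectory from Step 2. The two have the same limit and the same limiting entropy rate. This proves (b).

**Proof of (a).** If $\alpha=m(Z)$, then $s(\alpha)=h(Z)$, because the Gaussian maximizes entropy for a given second moment. The solution of (4) is constant, so the identity chart suffices.

Otherwise, choose $X^*$ with $m(X^*)=\alpha$ and $h(X^*)$ close to $s(\alpha)$. If $U$ is reversible, then $\Phi(x)-\Phi(\check x)$ has zero gradient and vanishes at $0$. By Lemma A.1(d), time reversal preserves $m$. We may then replace $X^*$ by the equal mixture of itself and its reversal, which does not lower the entropy rate.

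Part (b) now gives $\sup_\Psi h_\Psi(\alpha)\ge s(\alpha)$, and Theorem 3.1(b) gives the reverse inequality. The statement for finite $d$ follows from Theorem 3.1, by choosing first $\Psi$, then $t$, then $\gamma$, and finally $d_0$. ∎
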